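# Optimal Robust Recovery for Mixed Linear Regression with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed linear regression (MLR), each response comes from one of $k$ unknown linear models. When the noise law is unknown and an $\epsilon$ fraction of the responses is replaced adversarially, the existing end-to-end guarantee covers two well-separated components and stops at an error proportional to the noise level. We remove this floor and determine the optimal rate for every fixed $k$. The independent errors may be asymmetric, non-identically distributed, and without moments, provided a fixed fraction of their mass lies in some interval of radius $\sigma$. A tuning-free estimator recovers the mixing measure at the minimax rate $\epsilon+\sqrt{d/n}$ in a smooth metric at resolution $\sigma$. It needs no separation, weight bound, or norm bound, and the covariate law may be an unknown log-concave distribution. For separated components of nonvanishing weight, the coefficient error is $O(\sigma(\epsilon+\sqrt{d/n}))$. For Gaussian covariates, a polynomial-time algorithm attains these two bounds with $\epsilon$ replaced by $\epsilon\log(1/\epsilon)$ and $\epsilon\sqrt{\log(1/\epsilon)}$, respectively. Both logarithmic factors are necessary for efficient statistical query algorithms.

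## 1 Introduction

Mixed linear regression describes a population made of several groups, each with its own linear relationship, when group membership is not recorded. Its sharp theory usually assumes Gaussian errors. In applications the error law is rarely known, and some responses may be arbitrary. The question is how much accuracy these two difficulties cost when they occur together.

Anonymous (2026) studies this question for two components, Gaussian covariates, and weights at least $p_0$. Let $u$ be a high quantile of the noise magnitude. If $u$ is a sufficiently small multiple of the separation, $\epsilon$ is small, and $n\gtrsim d\log n$, Theorems 4.1 and 4.2 of that paper show that the SARP-P estimator reaches error $O(u)$. This bound does not decrease as $n\to\infty$ or as $\epsilon\to0$. The proof treats errors as arbitrary bounded perturbations, and for that larger class a floor is unavoidable (Proposition C.13 there).

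A consistent estimator must therefore use the independence of the errors from the covariates. One could estimate the error law along with the coefficients, but this law is infinite-dimensional and need not have a density, a mean, or a center of symmetry.

In this paper we cancel the error law instead. The residual distributions at any two reference vectors share it as a common convolution factor. This gives an equation for the mixing measure in which the noise does not appear. We prove that the equation is stable with a linear modulus, uniformly over all configurations of the components.

### 1.1 Related Work

**Statistical and computational theory of mixed regression.** Chen, Yi & Caramanis (2018) obtain minimax rates for two uncontaminated components. Li & Liang (2018), Chen, Li & Song (2020), and Diakonikolas & Kane (2020) treat many components. Cao, Qi & Wang (2026) learn the joint law in time polynomial in $k$ as well as $d$, with Gaussian noise and without outliers. Our use of Fourier transforms of residuals, bounded residual weights, and shrinking search radii comes from this line of work. Hunter & Young (2012) study identifiability and EM-type methods with an unspecified error law.

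**Robust mixed regression and robust estimation.** The closest result is Anonymous (2026), whose observation model we adopt and whose bounded residual matrix our algorithm also uses. Shen & Sanghavi (2019) allow response outliers but no inlier noise. Robust algorithms for Gaussian mixtures (Bakshi et al., 2022; Liu & Moitra, 2022) concern Gaussian components and do not give sample size linear in $d$.

For a single regression with Gaussian noise, Gao (2020) obtains the rate $\sigma(\epsilon+\sqrt{d/n})$. Diakonikolas et al. (2026) show that this rate remains a lower bound under sparse response outliers. They also give faster rates and computational barriers when the outlier locations are independent of the covariates. Noise conditions like ours appear for a single regression in d'Orsi, Novikov & Steurer (2021).

**Mixing measures.** The exponent $1/(2k-1)$, moment-matching lower bounds, and test functions vanishing at selected atoms are familiar from Heinrich & Kahn (2018) and Wu & Yang (2020). Wei, Mukherjee & Nguyen (2023) study test-function distances between mixing measures. Doss et al. (2023) and He & Cheng (2026) obtain sharp rates for high-dimensional Gaussian location mixtures. Reducing to a subspace of bounded dimension before fitting follows that literature, where the kernel is known.

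**Other borrowed tools.** Cancelling a common convolution factor is the cross-relation idea of blind channel identification (Xu et al., 1995). Robustness of minimum-distance estimators goes back to Donoho & Liu (1988). Lemma A.5 is the greedy approximation argument of Buffa et al. (2012). Corollary 4.3 uses covariate filtering as in Pensia, Jog & Loh (2025). Theorem 5.2 adapts the hidden-direction construction of Diakonikolas, Kane & Stewart (2017) so that only responses change.

### 1.2 Main Contributions

- We prove the minimax rate for robust MLR with unknown noise (Theorems 4.1 and 5.1). The result covers any fixed number of components, every separation, and an unknown covariate law. To our knowledge, this rate was not known even for two separated components with Gaussian covariates.
- For Gaussian covariates, we give a polynomial-time algorithm that needs $n\gtrsim d$ and receives neither $\sigma$ nor $\epsilon$ (Theorem 4.2). In the regime of Anonymous (2026), it improves the error from $O(u)$ to $O(u\{\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{d/n}\})$.
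- We show that no efficient statistical query algorithm has a better dependence on $\epsilon$ (Theorem 5.2).

## 2 Problem Formulation

Fix $k\ge1$, and let $\mathcal G_k$ be the set of probability measures on $\mathbb R^d$ with at most $k$ atoms. The unknown mixing measure is $G=\sum_jp_j\delta_{\beta_j}\in\mathcal G_k$. The covariates $x_i$ are copies of a random vector $x$, and the labels satisfy $\mathbb P(z_i=j)=p_j$. All covariates, labels, and errors $\xi_i$ are mutually independent. We observe $(x_i,y_i)_{i\le n}$, where

$$y_i^0=x_i^\top\beta_{z_i}+\xi_i,\qquad y_i=y_i^0\quad(i\notin O),\qquad |O|\le\epsilon n. \tag{1}$$

The set $O$ and the replaced responses may depend on the whole clean sample and on additional randomness.

**Noise.** Define

$$F=\frac1n\sum_{i=1}^n\operatorname{Law}(\xi_i),\qquad \kappa(s)=\sup_{a\in\mathbb R}F([a-s,a+s]).$$

Fix $\alpha\in(0,1/2]$. A scale $\sigma>0$ is *admissible* if $\kappa(\sigma)\ge\alpha$. Every noise law has admissible scales, and we assume nothing else about the noise. A positive threshold $u$ of Anonymous (2026) is admissible with $\alpha=1/2$.

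**Covariates.** For a constant $B\ge1$, we assume the following.

**(X)** For every unit vector $v$, $\mathbb E|v^\top x|^{2k}\le B$. For every subspace $U$ with $1\le\dim U\le2k$, the law of the projection of $x$ onto $U$ dominates $B^{-1}$ times Lebesgue measure on $\{u\in U:\|u\|\le1/B\}$.

All isotropic log-concave laws, including $N(0,I_d)$, satisfy (X) with $B$ depending only on $k$ (Lovász & Vempala, 2007, Section 5).

**Losses.** Write $|f|_m=\max_{0\le l\le m}\sup_\beta\|\nabla^lf(\beta)\|_{\rm op}$ for $f\in C^m(\mathbb R^d)$. For $H\in\mathcal G_k$, define

$$D_s(G,H)=\sup_{|f|_{2k}\le1}\Big|\int f(\beta/s)\,d(G-H)(\beta)\Big|,\qquad \mathcal E(H)=\max_j\operatorname{dist}(\beta_j,\operatorname{supp}H).$$

The metric $D_s$ compares locations and weights at resolution $s$, and it is nonincreasing in $s$. The loss $\mathcal E$ measures coefficient recovery.

Call $G$ *$p_0$-regular* if it has exactly $k$ atoms, each of weight at least $p_0$. Let $\Delta$ be their minimum distance, with $\Delta=\infty$ if $k=1$. If $\mathcal E(H)<\Delta/2$, nearest atoms define a matching. The permutation-invariant Euclidean error is then at most $\sqrt k\,\mathcal E(H)$.

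For $\delta\in(0,1/2)$ and $m\in\{0,1,2\}$, put

$$\rho=\sqrt{\frac{d+\log(1/\delta)}n},\qquad \eta_m=\epsilon\log^{m/2}(e/\epsilon)+\rho,$$

with $\eta_m=\rho$ when $\epsilon=0$. Coefficient rates are expressed through

$$\mathsf m_{\sigma,\Delta}(t)=\sigma\min\big\{t(1+\sigma/\Delta)^{2k-2},\ t^{1/(2k-1)}\big\}.$$

Unless stated otherwise, constants $c,C>0$ depend only on $k,\alpha,B$.

## 3 Cross-Convolution Recovery

We first define the criterion and its global minimizer. We then replace the global search by a sequence of searches in subspaces of bounded dimension.

### 3.1 Eliminating the noise law

For a finite measure $\mu$ on $\mathbb R^d$ and an anchor $b\in\mathbb R^d$, set

$$Q_b^\mu=\int\operatorname{Law}\big(x^\top(\beta-b)\big)\,d\mu(\beta).$$

Define $\widehat Q_b^\mu$ in the same way from the empirical law of the covariates. Let $\widehat P_b$ be the empirical law of the residuals $y_i-x_i^\top b$. Its clean expectation is $P_b=F*Q_b^G$. Hence, whatever $F$ is,

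$$P_b*Q_{b'}^G=P_{b'}*Q_b^G\qquad(b,b'\in\mathbb R^d). \tag{2}$$

Write $\|\Lambda\|_{\rm Kol}=\sup_r|\Lambda((-\infty,r])|$ and $\gamma_s=N(0,s^2)$. For $T\subseteq\mathbb R^d$ and $s\ge0$, define

$$L_s(H;T)=\sup_{b,b'\in T}\big\|\gamma_s*(\widehat P_b*\widehat Q^H_{b'}-\widehat P_{b'}*\widehat Q^H_b)\big\|_{\rm Kol}.$$

The *cross-convolution estimator* $\widehat G$ minimizes $L_0(\cdot\,;\mathbb R^d)$ over $\mathcal G_k$ to within $1/n$. Its only input besides the data is $k$.

### 3.2 Subspace refinement

For Gaussian covariates, form

$$\widehat M_b^1(r)=\frac1n\sum_i\mathbb I\{y_i-x_i^\top b\le r\}\,x_i,\qquad \widehat M_b^2(r)=\frac1n\sum_i\mathbb I\{y_i-x_i^\top b\le r\}(x_ix_i^\top-I_d). \tag{3}$$

Given a subspace $V$ and a compact set $\mathcal K$, obtain $\operatorname{Ext}(V,\mathcal K)$ by adjoining, $k$ times, a point of $\mathcal K$ farthest from the current subspace.

The routine $\operatorname{Refine}(\mathcal A,s)$ takes a nonempty set $\mathcal A$ of at most $k$ anchors and a scale $s$. For a subspace $V\supseteq\mathcal A$, fix a cubic lattice in $V$ with spacing $s/n$. Let $\Gamma(V,t)$ be its points within distance $ts$ of $\mathcal A$. Compute

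$$\begin{aligned}V_1&=\operatorname{Ext}\big(\operatorname{span}\mathcal A,\ \{\widehat M_b^2(r)u:b\in\mathcal A,\ r\in\mathbb R,\ \|u\|\le1\}\big),\\ V_2&=\operatorname{Ext}\big(V_1,\ \{\widehat M_b^1(r):b\in\Gamma(V_1,n),\ r\in\mathbb R\}\big).\end{aligned}$$

The candidates are the measures in $\mathcal G_k$ with atoms in $\Gamma(V_2,3)$ and weights in $n^{-1}\mathbb Z$. Return a candidate minimizing $L_s(\cdot\,;\Gamma(V_2,n))$ to within $1/n$.

### 3.3 Scale descent and polishing

The scale is halved while the residuals at some anchor remain concentrated. A last refinement at the final scale improves the dependence on $\epsilon$.

**Algorithm 1.** *Input:* the observations, $k$, $\alpha$, and a numerical floor $\upsilon>0$.

1. Set $s\leftarrow\max\{\upsilon,\max_i|y_i|\}$ and $\mathcal A\leftarrow\{0\}$.
2. Set $\mathcal A\leftarrow\operatorname{supp}\operatorname{Refine}(\mathcal A,s)$.
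3. If $s>\upsilon$ and $\max_{b\in\mathcal A}\sup_a\widehat P_b([a-3s,a+3s])\ge\alpha/(2k)$, set $s\leftarrow s/2$ and go to step 2.
4. Return $\widetilde G=\operatorname{Refine}(\mathcal A,s)$.

## 4 Finite-Sample Guarantees

We state the statistical guarantee first and the polynomial-time guarantee second.

**Theorem 4.1 (Optimal recovery with unknown noise).** *Assume (X), and let $G\in\mathcal G_k$ be arbitrary. With probability at least $1-\delta$, simultaneously for all outliers allowed by (1) and all admissible $\sigma$,*

$$D_\sigma(\widehat G,G)\le C\Big(\epsilon+\sqrt{\frac{d+\log(1/\delta)}n}\Big).$$

*If $G$ is $p_0$-regular and $\eta_0\le cp_0$, then on the same event*

$$\mathcal E(\widehat G)\le C\,\mathsf m_{\sigma,\Delta}(\eta_0/p_0).$$

*In particular, $\mathcal E(\widehat G)\le C\sigma(\epsilon+\rho)/p_0$ when $\Delta\ge\sigma$.*

The lower bounds in Section 5 use known Gaussian noise and Gaussian covariates. Thus ignorance of both laws costs only a constant factor in $D_\sigma$, and in $\mathcal E$ for separated components. The criterion $L_0$ is invariant under invertible linear changes of the covariates. The theorem therefore also covers an unknown covariance $\Sigma$, with distances measured in $\|\Sigma^{1/2}\cdot\|$.

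**Theorem 4.2 (Recovery in polynomial time).** *Let $x\sim N(0,I_d)$, $G\in\mathcal G_k$, and $\eta_2\le c$. With probability at least $1-\delta$, the following hold for all outliers allowed by (1) and all admissible $\sigma\ge\upsilon$.*

*(i) $D_\sigma(\widetilde G,G)\le C\{\epsilon\log(e/\epsilon)+\rho\}$.*

*(ii) If $G$ is $p_0$-regular and $\eta_2\le cp_0$, then $\mathcal E(\widetilde G)\le C\,\mathsf m_{\sigma,\Delta}(\eta_2/p_0)$.*

*(iii) If in addition $\Delta\ge\sigma$, then*

$$\mathcal E(\widetilde G)\le C\sigma\Big(\frac{\eta_1}{p_0}+\frac{\eta_2^2}{p_0^3}\Big)\le\frac{C'\sigma}{p_0^3}\Big\{\epsilon\sqrt{\log(e/\epsilon)}+\rho\Big\}.$$

*Algorithm 1 uses $n^{O(k^2)}\log(2+\max_i|y_i|/\upsilon)$ arithmetic operations, singular value decompositions, and evaluations of the normal distribution function.*

Taking $k=2$, $\alpha=1/2$, and $\sigma=\max\{u,\upsilon\}$ gives the stated improvement over Anonymous (2026). Here $\sigma$ may be a median of the noise magnitude rather than a high quantile. Large errors use none of the outlier budget.

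**Corollary 4.3 (Covariate outliers).** *Suppose the adversary may also replace $x_i$ for $i\in O$. Theorem 4.1 holds unchanged. If $\epsilon$ is supplied, the bounds of Theorem 4.2 hold after weighting the summands in (3) by the solution of one semidefinite program.*

**Proof mechanism.** The criterion depends on the data only through halfspace probabilities, so its error is $O(\epsilon+\rho)$ at every anchor and scale. Let $D=D_\sigma(G,H)$, and let $\Lambda$ be the smoothed defect in (2) when $H$ replaces $G$ in the factors $Q$. Its total variation norm is $O(D)$. Because $G$ and $H$ have few atoms, its Fourier energy, averaged over anchors, is at least $cD^2$. That energy is at most a constant times the product of the total variation and Kolmogorov norms. Hence $\|\Lambda\|_{\rm Kol}\ge cD$ for some pair of anchors.

In Algorithm 1, the matrices in (3) control the second-order error of projecting $G$ onto a subspace, and the vectors control the first-order error. Appendices B and C give the proofs.

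## 5 Lower Bounds

In this section the covariates are standard Gaussian, and estimators take values in $\mathcal G_k$.

**Theorem 5.1 (Statistical optimality).** *Let $\xi_i\sim N(0,\sigma^2)$, $n\ge d$, and $0\le\epsilon\le1$.*

*(i) If $G,H\in\mathcal G_k$ satisfy $D_\sigma(G,H)\le c\epsilon$, there are response adversaries and a coupling under which the two observed samples coincide with probability at least $3/4$.*

*(ii) For every $\Delta>0$ and every estimator, there are an adversary and a $1/(2k)$-regular $G$ with separation at least $\Delta$ such that, with probability at least $1/4$,*

$$\mathcal E\ge c\big\{\sigma\sqrt{d/n}+\mathsf m_{\sigma,\Delta}(\epsilon)\big\}.$$

*For $\Delta=\sigma$, the error in $D_\sigma$ is at least $c(\epsilon+\sqrt{d/n})$ on the same event.*

By part (i), the contamination term of Theorem 4.1 is optimal around every $G$. By part (ii), for fixed weights and confidence, its coefficient bound has the optimal dependence on $\epsilon$ at every separation. The dependence on $n$ and $d$ is also optimal when $\Delta\ge\sigma$.

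A statistical query (SQ) algorithm adaptively submits functions $f:\mathbb R^{d+1}\to[-1,1]$ and receives $\mathbb E_Pf$ up to a given tolerance. Call $P$ an *$\epsilon$-response contamination* if it has the clean covariate marginal and is within total variation distance $\epsilon$ of the clean law. Equivalently, $P$ arises by changing the response with overall probability at most $\epsilon$.

**Theorem 5.2 (Computational optimality).** *Fix $A\ge1$. There is $c=c(k,A)>0$ such that the following holds for $0<\epsilon\le c$ and $d\ge1/c$. Consider any SQ algorithm making at most $d^A$ queries of tolerance $d^{-A}$. For each event below, there are a model with centered Gaussian noise of variance in $[\sigma^2/2,\sigma^2]$, an $\epsilon$-response contamination, and valid query answers for which that event has probability at least $1/4$.*

*(i) $\mathcal E\ge c\sigma\epsilon\sqrt{\log(1/\epsilon)}$. The model can have $k$ equal weights and any prescribed lower bound on its separation.*

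*(ii) For $k\ge2$, the error in $D_\sigma$ is at least $c\epsilon\log(1/\epsilon)$.*

These bounds match parts (iii) and (i) of Theorem 4.2. Appendix D proves both theorems.

## 6 Conclusion

The noise floor in robust MLR disappears once the independence of the errors is used. Cross-convolution attains the minimax rate for any fixed number of components, and the logarithmic losses of its efficient version are necessary in the SQ model.

Some limitations remain. Algorithm 1 is analyzed only for Gaussian covariates, and its running time is polynomial but impractical. Its scale decreases geometrically, whereas SARP-P converges quadratically to its floor. For $\Delta\ll\sigma$, we do not claim that the dependence of the coefficient bound on $d/n$ is sharp.

## A Auxiliary Probability and Geometric Results

Condition (X) is in force throughout. Dividing responses, errors, and coefficients by $s$ reduces a statement at scale $s$ to scale one.

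For a finite complex measure $\mu$ on $\mathbb R^d$, put $\|\mu\|=\sup|\int f\,d\mu|$ over real $f$ with $|f|_{2k}\le1$. Thus $D_1(G,H)=\|G-H\|$. Write $\|\cdot\|_1$ for the total variation or $L^1$ norm, and $\mathcal F\mu(\omega)=\int e^{i\omega^\top\beta}d\mu(\beta)$. Finally, set

$$\varphi=\mathcal FF,\qquad K_\tau^\mu(b)=\mathcal FQ_b^\mu(\tau),\qquad\alpha_0=\alpha/(24k).$$

### A.1 Uniform empirical bounds

Let $M_b^m(r)$ be the expectation of the statistic in (3) computed from clean data.

**Lemma A.1 (A common event).** *Let $\rho\le1$ and $\epsilon\le1/2$. With probability at least $1-\delta$, for all outliers, all $b$, and all $H\in\mathcal G_k$,*

$$\|\widehat P_b-P_b\|_{\rm Kol}+\|\widehat Q_b^H-Q_b^H\|_{\rm Kol}\le C\eta_0. \tag{4}$$

*For Gaussian covariates, the same event also gives*

$$\sup_{b,r}\|\widehat M_b^m(r)-M_b^m(r)\|_{\rm op}\le C\eta_m\qquad(m=1,2), \tag{5}$$

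$$\max_{|I|\le2\epsilon n}\Big\|\frac1n\sum_{i\in I}x_ix_i^\top\Big\|_{\rm op}\le C\{\epsilon\log(e/\epsilon)+\rho^2\}. \tag{6}$$

This event covers every anchor and scale, so all stages can use the same observations.

*Proof.* Take $W_i=1$ or, in the Gaussian case, $W_i=v^\top x_i$ or $W_i=(v^\top x_i)^2-1$ for a fixed unit vector $v$. Let

$$Z=\sup_E\Big|\sum_i\big(W_i\mathbb I\{(x_i,y_i^0)\in E\}-\mathbb E[W_i\mathbb I\{(x_i,y_i^0)\in E\}]\big)\Big|,$$

where $E$ ranges over halfspaces of $\mathbb R^{d+1}$.

Under any probability measure, halfspaces have $L^2$ covering numbers at most $(C/u)^{Cd}$ at radius $u\in(0,1)$ (van der Vaart & Wellner, 1996, Theorem 2.6.4). Symmetrize and condition on the data. Dudley's entropy bound, for the measure with weights proportional to $W_i^2$, gives

$$\mathbb EZ\le C\,\mathbb E\Big(d\sum_iW_i^2\Big)^{1/2}\le C\sqrt{nd}.$$

Resampling observation $i$ changes $Z$ by at most $|W_i|+|W_i'|$. The Doob martingale increments of $Z$ are therefore bounded by $|W_i|+\mathbb E|W_i|$, so they are conditionally sub-exponential with a universal constant. Bernstein's inequality gives $Z\le C(\sqrt{n(d+t)}+t)$ with probability at least $1-e^{-t}$.

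Take $t=d\log9+\log(8/\delta)$ and a union bound over a $1/4$-net of unit vectors $v$ of size $9^d$. This proves (4) and (5) for clean data, with right sides $C\rho$.

An $o\times d$ standard Gaussian matrix has norm at most $C(\sqrt o+\sqrt d+\sqrt t)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.4.5). A union bound over the at most $(en/o)^o$ subsets of size $o=\lfloor2\epsilon n\rfloor$ proves (6). The case $o=0$ is trivial.

Let $g$ be the right side of (6). Outliers change $\widehat P_b$ by at most $\epsilon$. They change $\widehat M_b^1(r)$ by at most $\sqrt{\epsilon g}\le C\eta_1$, by Cauchy–Schwarz. They change $\widehat M_b^2(r)$ by at most $g+\epsilon\le C\eta_2$. ∎

For Gaussian covariates, $M_b^1$ and $M_b^2$ are distribution functions of vector-valued and matrix-valued measures. Differentiating $\mathbb Ee^{i\omega^\top x}=e^{-\|\omega\|^2/2}$ gives their Fourier transforms:

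$$\begin{aligned}\mathcal FM_b^1(\tau)&=i\tau\varphi(\tau)\sum_jp_j(\beta_j-b)e^{-\tau^2\|\beta_j-b\|^2/2},\\ \mathcal FM_b^2(\tau)&=-\tau^2\varphi(\tau)\sum_jp_j(\beta_j-b)(\beta_j-b)^\top e^{-\tau^2\|\beta_j-b\|^2/2}.\end{aligned} \tag{7}$$

By uniqueness of Fourier transforms, $M_b^1(r)$ and the range of $M_b^2(r)$ lie in $\operatorname{span}\{\beta_j-b\}_j$.

### A.2 Fourier inequalities

**Lemma A.2 (Smoothing).** *For every finite signed measure $\mu$, $\|\gamma_1*Q_b^\mu\|_1\le C\|\mu\|$. For $H\in\mathcal G_k$, the map $b\mapsto\gamma_1*Q_b^H$ is $C$-Lipschitz in $\|\cdot\|_1$.*

*Proof.* If $|h|\le1$, the derivatives of $h*\gamma_1$ up to order $2k$ are bounded by $C$. By the moment bound in (X), the function $f(\beta)=\mathbb E(h*\gamma_1)(x^\top(\beta-b))$ satisfies $|f|_{2k}\le C$. Since $\int h\,d(\gamma_1*Q_b^\mu)=\int f\,d\mu$, the first claim follows. The bound on $\nabla f$ gives the second. ∎

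**Lemma A.3 (Fourier energy).**

*(a) For finite signed measures $\Lambda,\Lambda'$ on $\mathbb R$ and $m\in\{0,1\}$,*

$$\Big|\int\mathcal F\Lambda(\tau)\,\overline{\mathcal F\Lambda'(\tau)}\,\tau^me^{-\tau^2/2}d\tau\Big|\le C\|\Lambda\|_{\rm Kol}\|\Lambda'\|_1.$$

*(b) There are $0<\tau_0<1<\tau_1$, depending only on $\alpha_0$, such that $\kappa(1)\ge\alpha_0$ implies $\int_{\tau_0}^{\tau_1}|\varphi|^2\ge c$.*

Part (b) allows $\varphi$ to have zeros. This is why no regularity of the noise is needed.

*Proof.* (a) Let $\psi$ be the density of $\Lambda'*\gamma_1$. By Fourier inversion, the left side equals $2\pi|\int\psi^{(m)}d\Lambda|$. Integration by parts bounds this by $2\pi\|\psi^{(m+1)}\|_1\|\Lambda\|_{\rm Kol}$. Also $\|\psi^{(m+1)}\|_1\le C\|\Lambda'\|_1$.

(b) For independent $\xi,\xi'\sim F$,

$$\int|\varphi|^2d\gamma_1=\mathbb Ee^{-(\xi-\xi')^2/2}\ge e^{-2}\alpha_0^2.$$

Choose $\tau_0,\tau_1$ so that $\gamma_1\{|\tau|\notin[\tau_0,\tau_1]\}\le e^{-2}\alpha_0^2/2$. The claim follows because $|\varphi|$ is even and at most one. ∎

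For a nonempty set $S$ of at most $2k$ points, define

$$\mathcal U(S)=\{b\in\operatorname{span}S:\operatorname{dist}(b,S)\le1\}.$$

Integrals over this set use Lebesgue measure on $\operatorname{span}S$, or a unit mass if the span is $\{0\}$. Its volume is at most $C$.

**Lemma A.4 (Measures with few atoms).** *Let $\mu$ be a complex measure supported on $S$, where $|S|\le2k$. For real $f$ and $\tau\in[\tau_0,\tau_1]$,*

$$\Big|\int f\,d\mu\Big|\le C|f|_{2k-1}\|\mu\|,\qquad\|\mu\|^2\le C\int_{\mathcal U(S)}|K_\tau^\mu(b)|^2db.$$

The constants do not depend on the distances between the atoms.

*Proof.* The case $S=\{0\}$ is trivial. Otherwise work in $U=\operatorname{span}S$, and put $r_0=\tau_0/B$.

*Interpolation.* Let $\chi$ be the characteristic function of a smooth symmetric probability density supported in the ball of radius $r_0/(2k)$. It is a real Schwartz function with $\chi(0)=1$. Outside any neighborhood of zero, $1-\chi$ is bounded below by a positive constant.

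We claim the following for $N\le2k$. Given $N$ points and $|f|_{N-1}\le1$, there is a bounded continuous $g$ that equals $f$ at these points, has $\|g\|_1\le C$, and has Fourier support in the ball of radius $Nr_0/(2k)$.

Translate so that one of the points is zero. For $N=1$, take $g=f(0)\chi$. For $N>1$, let $f_*=f-f(0)\chi$. Fix a smooth cutoff $\theta$ equal to one near zero and supported where $\chi>1/2$. With $l\ge1$ indexing the coordinates $u_l$ of $u\in U$, set

$$h_0=1-\chi,\quad f_0=\frac{(1-\theta)f_*}{1-\chi},\qquad h_l(u)=u_l\chi(u),\quad f_l(u)=\frac{\theta(u)}{\chi(u)}\int_0^1(\partial_lf_*)(tu)\,dt.$$

Since $f_*(0)=0$, we have $f_*=\sum_{l\ge0}h_lf_l$. Moreover $|f_l|_{N-2}\le C$. Each $h_l$ is bounded, vanishes at zero, and has Fourier support in the ball of radius $r_0/(2k)$. By induction, choose interpolants $g_l$ of $f_l$ at the other $N-1$ points. Then $g=f(0)\chi+\sum_lh_lg_l$ proves the claim.

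Put $I=\int_{\|\omega\|\le r_0}|\mathcal F\mu(\omega)|^2d\omega$. Fourier inversion for $g$ and Cauchy–Schwarz give

$$\Big|\int f\,d\mu\Big|=\Big|\int g\,d\mu\Big|\le C\sqrt I\qquad(|f|_{2k-1}\le1).$$

Testing with sines and cosines gives $I\le C\|\mu\|^2$. This proves the first inequality of the lemma and shows that $I\ge c\|\mu\|^2$.

*Passing to anchors.* Let $\vartheta$ be a smooth symmetric probability density on $U$, supported in the unit ball, with $\mathcal F\vartheta\ge0$. A self-convolution has these properties. On the unit ball, $\mathcal F\vartheta\ge\cos1$.

Let $X$ be the projection of $x$ onto $U$. For $b\in U$, $K_\tau^\mu(b)=\mathbb E[\mathcal F\mu(\tau X)e^{-i\tau X^\top b}]$. Fubini's theorem and (X) give

$$\int_UK_\tau^\mu(b)\,\overline{(\vartheta*\mu)(b)}\,db=\mathbb E\big[\mathcal F\vartheta(\tau X)\,|\mathcal F\mu(\tau X)|^2\big]\ge cI\ge c\|\mu\|^2.$$

The function $\vartheta*\mu$ is supported in $\mathcal U(S)$. It is bounded by $C\|\mu\|$ because $|\vartheta|_{2k}\le C$. Cauchy–Schwarz proves the second inequality. ∎

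### A.3 Subspaces and coefficients

**Lemma A.5 (Greedy extension).** *If $\mathcal K$ lies within distance $\eta$ of $V+U$, where $\dim U\le k$, then it lies within distance $C\eta$ of $\operatorname{Ext}(V,\mathcal K)$.*

*Proof.* Projecting onto $V^\perp$ reduces to $V=\{0\}$. Run $k+1$ greedy steps. Let $w_l$ be the chosen points and $r_1\ge\dots\ge r_{k+1}$ their distances from the preceding spans. We must bound $r_{k+1}$, so assume it is positive.

Let $o_l$ be the Gram–Schmidt vectors. The matrix $(\langle w_i,o_l\rangle/r_l)_{l,i}$ is triangular with unit diagonal. Its entries have modulus at most one by the greedy choice, so its inverse has norm at most $C$. Hence $\|\sum_ia_iw_i\|\ge cr_{k+1}$ for every unit vector $a$. Since $\dim U\le k$, some unit $a$ makes this sum orthogonal to $U$. Its norm is then at most $\sqrt{k+1}\,\eta$. ∎

**Lemma A.6 (From measures to coefficients).** *Let $G,H\in\mathcal G_k$, $\zeta=D_s(G,H)$, and $e_j=\operatorname{dist}(\beta_j,\operatorname{supp}H)$. Then*

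$$p_j\min\{1,e_j/s\}^{2k-1}\le C\zeta. \tag{8}$$

*If $G$ is $p_0$-regular and $\zeta\le cp_0$, then $\mathcal E(H)\le C\,\mathsf m_{s,\Delta}(\zeta/p_0)$.*

*Proof.* Take $s=1$ and suppose $e_j>0$. Let $S$ consist of the atoms of $G$ or $H$ at distance at least $e_j$ from $\beta_j$. It contains $\operatorname{supp}H$ and has at most $2k-1$ points. Define

$$f(\beta)=\prod_{a\in S}\tanh\frac{(\beta_j-a)^\top(\beta-a)}{\|\beta_j-a\|}.$$

Then $|f|_{2k}\le C$ and $f$ vanishes on $S$. At the remaining atoms of $G$, which are within distance less than $e_j$ of $\beta_j$, every factor is positive. Therefore

$$p_j\prod_{a\in S}\min\{1,\|\beta_j-a\|\}\le C\zeta. \tag{9}$$

This implies (8).

Under the additional hypotheses, (8) gives $\mathcal E<1$ and $\mathcal E^{2k-1}\le C\zeta/p_0$. If $\mathcal E\ge\Delta/2$, it follows that $\mathcal E\le C\zeta/(p_0\Delta^{2k-2})$. If $\mathcal E<\Delta/2$, the atoms of $H$ are matched to those of $G$. All but one point of $S$ are then at distance at least $\Delta/2$ from $\beta_j$. In that case (9) gives $p_0e_j\min\{1,\Delta/2\}^{2k-2}\le C\zeta$. ∎

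## B Proof of Theorem 4.1

The main step is a deterministic stability inequality for (2). For $G',H\in\mathcal G_k$, define

$$\nu_{b,b'}=Q_b^{G'}*Q_{b'}^H-Q_{b'}^{G'}*Q_b^H,\qquad R^{G',H}(b,b')=\|F*\gamma_1*\nu_{b,b'}\|_{\rm Kol}.$$

**Proposition B.1 (Stable identification).** *Suppose $\kappa(1)\ge\alpha_0$, and let $\mathcal U=\mathcal U(\operatorname{supp}G'\cup\operatorname{supp}H)$. Then*

$$\|G'-H\|\le C\sup_{b,b'\in\mathcal U}R^{G',H}(b,b').$$

*Proof.* Put $D=\|G'-H\|$. Since

$$\nu_{b,b'}=Q_b^{G'-H}*Q_{b'}^H-Q_{b'}^{G'-H}*Q_b^H,$$

Lemma A.2 gives $\|F*\gamma_1*\nu_{b,b'}\|_1\le CD$. Apply Lemma A.3(a) with $m=0$ and both measures equal to $F*\gamma_1*\nu_{b,b'}$:

$$\int|\varphi(\tau)|^2\,|\mathcal F\nu_{b,b'}(\tau)|^2e^{-3\tau^2/2}d\tau\le CD\,R^{G',H}(b,b'). \tag{10}$$

Fix $\tau\in[\tau_0,\tau_1]$ and $b'$. Put $a=K_\tau^H(b')$, $a'=K_\tau^{G'}(b')$, and $\mu=aG'-a'H$. Then $\mathcal F\nu_{b,b'}(\tau)=K_\tau^\mu(b)$. Testing with $f=1$ gives $|a-a'|\le\|\mu\|$. Hence

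$$|a|D\le\|\mu\|+|a-a'|\le2\|\mu\|.$$

Apply Lemma A.4 first to $\mu$ and then to $H$, which has $\|H\|=1$:

$$\int_{\mathcal U}\int_{\mathcal U}|\mathcal F\nu_{b,b'}(\tau)|^2\,db\,db'\ge cD^2\int_{\mathcal U}|K_\tau^H(b')|^2db'\ge cD^2.$$

Integrate (10) over $\mathcal U\times\mathcal U$ and use Lemma A.3(b). The result is $cD^2\le CD\sup_{\mathcal U\times\mathcal U}R^{G',H}$. ∎

*Proof of Theorem 4.1.* Since $D_\sigma\le2$, we may assume $\rho\le1$ and $\epsilon\le1/2$. Work on the event of Lemma A.1.

Convolution with a probability measure does not increase the Kolmogorov norm. By (4), replacing $\widehat P,\widehat Q$ by $P,Q$ therefore changes $L_0(H;\mathbb R^d)$ by at most $C\eta_0$, uniformly in $H$. Identity (2) gives $L_0(G;\mathbb R^d)\le C\eta_0$. Since $1/n\le\eta_0$, the definition of $\widehat G$ yields

$$\sup_{b,b'}\big\|F*(Q_b^G*Q_{b'}^{\widehat G}-Q_{b'}^G*Q_b^{\widehat G})\big\|_{\rm Kol}\le C\eta_0.$$

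For any admissible $\sigma$, convolve with $\gamma_\sigma$, rescale, and apply Proposition B.1. This gives $D_\sigma(\widehat G,G)\le C\eta_0$. Lemma A.6 gives the coefficient bound. ∎

## C Proof of Theorem 4.2

We analyze one refinement and then the descent through scales. Throughout, the covariates are Gaussian and the event of Lemma A.1 holds. The condition $\eta_2\le c$ ensures that $n\ge d$ and that $n$ exceeds any required constant.

### C.1 One refinement

**Proposition C.1 (Refinement error).** *Suppose $\kappa(s)\ge\alpha_0$. Let $J$ be a nonempty set of components with $\operatorname{dist}(\beta_j,\mathcal A)\le2s$ for $j\in J$. Put*

$$w=\sum_{j\notin J}p_j,\qquad q_0=s^{-2}\sum_{j\in J}p_j\operatorname{dist}(\beta_j,\mathcal A)^2.$$

*Then $H=\operatorname{Refine}(\mathcal A,s)$ satisfies*

$$D_s(H,G)\le C\big(\eta_1+w+\min\{\eta_2,q_0\}\big).$$

Components far from all anchors contribute only their total weight, regardless of their locations.

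*Proof.* Take $s=1$. By (5), (7), and Lemma A.5 with $U=\operatorname{span}\{\beta_j\}_j$, unit vectors $v$ satisfy

$$\begin{aligned}\sup_r|v^\top M_b^2(r)v|&\le C\eta_2&&(v\perp V_1,\ b\in\mathcal A),\\ \sup_r|v^\top M_b^1(r)|&\le C\eta_1&&(v\perp V_2,\ b\in\Gamma(V_1,n)).\end{aligned} \tag{11}$$

For $j\in J$, let $\bar\beta_j$ and $\tilde\beta_j$ be the projections of $\beta_j$ onto $V_1$ and $V_2$. Both are within distance two of $\mathcal A$. Put

$$e_j=\|\beta_j-\bar\beta_j\|\le2,\qquad q=\sum_{j\in J}p_je_j^2,\qquad\zeta=\eta_1+w+q.$$

*Second-order error.* Fix a unit vector $v\perp V_1$ and $b\in\mathcal A$. Apply Lemma A.3(a) with $\Lambda=v^\top M_b^2v$, $\Lambda'=F$, and $m=0$. By (7) and (11),

$$\sum_jp_j(v^\top\beta_j)^2\int\tau^2|\varphi(\tau)|^2e^{-\tau^2(1+\|\beta_j-b\|^2)/2}d\tau\le C\eta_2.$$

All terms are nonnegative. By Lemma A.3(b), the integral is at least $c$ when $\|\beta_j-b\|\le2$. Choosing $b$ nearest to $\beta_j$ and $v$ parallel to $\beta_j-\bar\beta_j$ gives $p_je_j^2\le C\eta_2$ for $j\in J$. Since $\mathcal A\subseteq V_1$, we conclude that $q\le\min\{C\eta_2,q_0\}$. It remains to prove $\|H-G\|\le C\zeta$.

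*First-order error.* For a unit vector $v\perp V_2$, define

$$\mu_v=\sum_{j\in J}p_j(v^\top\beta_j)\,\delta_{\bar\beta_j}.$$

Let $b\in\mathcal U(\{\bar\beta_j\}_{j\in J})$. Choose $\bar b\in\Gamma(V_1,n)$ with $\|b-\bar b\|\le C/n$, and let $\Lambda=v^\top M_{\bar b}^1$. Then

$$\mathcal F\Lambda(\tau)=i\varphi(\tau)\{\tau K_\tau^{\mu_v}(b)+E(\tau)\},\qquad|E(\tau)|\le C(1+|\tau|^3)(w+q+1/n). \tag{12}$$

Indeed, (7) leaves three sources of error.

- A component $j\notin J$ contributes at most $p_j$, because $|v^\top\beta_j|\le\|\beta_j-\bar b\|$ and $te^{-t^2/2}\le1$.
- For $j\in J$, we have $\|\beta_j-\bar b\|^2=\|\bar\beta_j-\bar b\|^2+e_j^2$ and $|v^\top\beta_j|\le2$. Replacing $\beta_j$ by $\bar\beta_j$ in the exponent costs at most $|\tau|^3p_je_j^2$.
- Replacing $\bar b$ by $b$ costs at most $C\tau^2/n$.

Take $\Lambda'=F*\gamma_1*Q_b^{\mu_v}$. Lemma A.2 gives $|\mathcal F\Lambda'|\le\|\Lambda'\|_1\le C\|\mu_v\|$. Apply Lemma A.3(a) with $m=1$, using (11) and (12):

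$$\int\tau^2|\varphi(\tau)|^2|K_\tau^{\mu_v}(b)|^2e^{-\tau^2}d\tau\le C\zeta\|\mu_v\|.$$

Integrate over $b$. By Lemmas A.4 and A.3(b), the resulting left side is at least $c\|\mu_v\|^2$. Hence

$$\|\mu_v\|\le C\zeta. \tag{13}$$

*A good candidate.* Let $(v_l)$ be an orthonormal basis of $\operatorname{span}\{\beta_j-\tilde\beta_j\}_{j\in J}\subseteq V_2^\perp$. It has at most $k$ vectors. The segment from $\tilde\beta_j$ to $\beta_j$ has length at most $e_j$ and lies within $e_j$ of $\bar\beta_j$. For $|f|_{2k}\le1$, Taylor's formula therefore gives

$$\Big|\sum_{j\in J}p_j\{f(\beta_j)-f(\tilde\beta_j)\}\Big|\le\sum_l\Big|\int\partial_{v_l}f\,d\mu_{v_l}\Big|+q\le C\zeta.$$

The last step uses (13), the bound $|\partial_{v_l}f|_{2k-1}\le1$, and the first inequality of Lemma A.4.

Round each $\tilde\beta_j$ to the lattice, move the components outside $J$ to any point of $\Gamma(V_2,3)$, and round the weights. These changes cost at most $2w+C/n$. We obtain a candidate $G^\circ$ with $\|G^\circ-G\|\le C\zeta$.

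*The fitted candidate.* By (4) and Lemma A.2, $\|\gamma_1*(\widehat P_b-F*Q_b^{G^\circ})\|_{\rm Kol}\le C\zeta$ for every $b$. With $T=\Gamma(V_2,n)$, every candidate $H'$ thus satisfies

$$\Big|L_1(H';T)-\sup_{T\times T}R^{G^\circ,H'}\Big|\le C\zeta.$$

Since $R^{G^\circ,G^\circ}=0$, the output satisfies $\sup_{T\times T}R^{G^\circ,H}\le C\zeta$.

The set $\mathcal U(\operatorname{supp}G^\circ\cup\operatorname{supp}H)$ lies in $V_2$ within distance four of $\mathcal A$, so it is within $C/n$ of $T$. The Lipschitz bound of Lemma A.2 extends the last estimate to this set. Proposition B.1 gives $\|H-G^\circ\|\le C\zeta$, and the triangle inequality finishes the proof. ∎

### C.2 Completion of the main theorem

*Components to track.* Choose $C_1$ so large that, in the setting of Proposition C.1, every component with $p_j>C_1(\eta_2+w)$ is within $s$ of an output atom. Such a constant exists by (8).

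Starting with $w=0$, repeatedly discard the smallest remaining weight if it is at most $C_1(\eta_2+w)$, and add it to $w$. Let $J$ be the remaining components. Then

$$w\le(1+C_1)^k\eta_2,\qquad p_j>C_1(\eta_2+w)\quad(j\in J). \tag{14}$$

For $\eta_2\le c$, the set $J$ contains a component of weight at least $1/k$. This construction is used only in the analysis.

*Induction over scales.* We show that every call to Refine satisfies the hypotheses of Proposition C.1 with this $J$.

At the first call, $\widehat P_0([-s,s])=1$, so $P_0([-s,s])\ge1-C\eta_0$. Since $P_0=F*Q_0^G$, we have $\kappa(s)\ge1-C\eta_0\ge\alpha_0$. If $\|\beta_j\|>2s$, the Gaussian density bound shows that $F*N(0,\|\beta_j\|^2)$ gives $[-s,s]$ mass at most $1/2$. Then $p_j\le C\eta_0$, so $j\notin J$ provided $C_1$ is large enough.

Suppose a call at scale $s$ satisfies the hypotheses. By (14), its output has $D_s$ error at most $C\eta_2$ and has an atom within $s$ of each $\beta_j$, $j\in J$. This is the required anchor condition at both scales $s$ and $s/2$. If the test in step 3 passes, then (4) and $P_b=F*Q_b^G$ give

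$$\kappa(3s)\ge\frac\alpha{2k}-C\eta_0\ge\frac\alpha{4k}.$$

Splitting an interval into six equal parts gives $\kappa(s/2)\ge\alpha_0$. This completes the induction, including the call in step 4.

*The stopping scale.* Let $\sigma\ge\upsilon$ be admissible, and suppose $s>\sigma$. After step 2, some anchor $b$ is within $s$ of a component of weight at least $1/k$. With $Z\sim N(0,1)$,

$$\sup_aP_b([a-3s,a+3s])\ge\frac{\kappa(s)}k\,\mathbb P(|Z|\le2)\ge\frac{0.95\,\alpha}k.$$

By (4), the test passes. The final scale therefore satisfies $\hat s\le\sigma$. Consequently

$$D_\sigma(\widetilde G,G)\le D_{\hat s}(\widetilde G,G)\le C\eta_2.$$

This proves (i), and Lemma A.6 gives (ii).

*Polishing.* Under the hypotheses of (iii), no component is discarded, so $w=0$. Also $\hat s\le\Delta$. Apply Lemma A.6 at scale $\hat s$ to the last output of step 2. It gives $\operatorname{dist}(\beta_j,\mathcal A)\le C\hat s\eta_2/p_0$ for all $j$. Hence $q_0\le C\eta_2^2/p_0^2$ in step 4, and Proposition C.1 gives

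$$D_{\hat s}(\widetilde G,G)\le C\big(\eta_1+\min\{\eta_2,\eta_2^2/p_0^2\}\big).$$

A second application of Lemma A.6 proves the first inequality in (iii). The second follows from $\eta_2^2\le C\eta_1$.

*Running time.* There are $O(\log(2+\max_i|y_i|/\upsilon))$ calls to Refine. Each has $\dim V_2\le3k$, and hence $n^{O(k)}$ test anchors and $n^{O(k^2)}$ candidates. For fixed $b$, each statistic in (3) takes at most $n+1$ values. A farthest point of the form $\widehat M_b^2(r)u$ is found by a singular value decomposition.

Each distribution function in $L_s$ is a difference of two mixtures of at most $kn^2$ normal distribution functions with variance $s^2$. A grid of spacing $s/n^2$, within distance $ns$ of their centers, gives its supremum to accuracy $O(n^{-2})$. This proves the operation count. ∎

### C.3 Covariate outliers

*Proof of Corollary 4.3.* The preceding proofs use the random sample only through (4) and (5). Replacing $\epsilon n$ pairs changes every empirical halfspace probability by at most $\epsilon$, so (4) still holds.

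To recover (5), let $o=\lfloor\epsilon n\rfloor$. Choose $\omega\in[0,1]^n$ with $\sum_i(1-\omega_i)\le o$ to minimize $\|n^{-1}\sum_i\omega_ix_ix_i^\top\|_{\rm op}$ to within $1/n$. Multiply summand $i$ in (3) by $\omega_i$.

Write $x_i^0$ for the clean covariates. Their second-moment matrix is within $C\rho$ of $I_d$, by the clean version of (5) with $r\to\infty$. The indicator of $O^c$ is feasible, so the attained value is at most $1+C\rho$.

The weights $u_i=1-\omega_i\mathbb I\{i\notin O\}$ lie in $[0,1]$ and sum to at most $2o$. They form a convex combination of indicators of sets of size at most $2o$. By (6),

$$\frac1n\sum_iu_ix_i^0x_i^{0\top}\preceq C\eta_2I_d,\qquad\text{and hence}\qquad\frac1n\sum_{i\in O}\omega_ix_ix_i^\top\preceq C\eta_2I_d.$$

Each weighted statistic equals the clean statistic, minus a sum with weights $u_i$, plus a sum over $O$ with weights $\omega_i$. These two corrections are at most $C\eta_2$ for $m=2$. For $m=1$, Cauchy–Schwarz bounds them by $C\sqrt{\epsilon\eta_2}\le C\eta_1$. ∎

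## D Proofs of the Lower Bounds

Rescale to $\sigma=1$. We repeatedly use the following observation. If $\operatorname{supp}G\cup\operatorname{supp}H$ contains $k+1$ points at mutual distances at least $h$, then no element of $\mathcal G_k$ has coefficient error below $h/2$ for both $G$ and $H$.

### D.1 Proof of Theorem 5.1

*Part (i).* For a measurable $E\subseteq\mathbb R^{d+1}$, let $f(\beta)=\mathbb P\{(x,x^\top\beta+\xi)\in E\}$. Conditioning on $x$ and differentiating the Gaussian density gives $|f|_{2k}\le C$. The two clean laws are therefore within total variation distance $C\|G-H\|\le\epsilon/4$.

They have the same covariate marginal. Couple their responses maximally given $x$, independently across observations. By Markov's inequality, at most $\epsilon n$ responses differ with probability at least $3/4$. On that event the adversary for $G$ substitutes the coupled responses. The adversary for $H$ does nothing.

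*Part (ii), contamination term.* If $\Delta>1$, take a uniform $k$-atomic measure with separation at least $\Delta$ and translate it by a vector of length $c\epsilon$. Part (i) and the observation above give error at least $c\epsilon/2$ with probability at least $3/8$ under one of the two measures.

Suppose $\Delta\le1$. On a coordinate axis, let $G_0$ be uniform on $\{2,4,\dots,2k\}$. The map from weights and locations to the moments of orders $0,\dots,2k-1$ has nonsingular Jacobian at $G_0$. Indeed, a polynomial of degree at most $2k-1$ with $k$ double roots is zero.

The inverse function theorem gives a smooth curve $G_t$, $0\le t\le c$, along which the last moment increases by $t$ and the others stay fixed. Some location has nonzero velocity at $t=0$. Otherwise the first $k$ moment equations would force the weight velocities to vanish too. For small $t$, therefore, some atom moves by at least $ct$, all atoms move by at most $1/2$, and all weights remain at least $1/(2k)$.

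Dilate $G_0$ and $G_t$ by $\lambda=\max\{\Delta,\epsilon^{1/(2k-1)}\}\le1$. Both dilations have separation at least $\Delta$. For $|f|_{2k}\le1$, subtract from $a\mapsto f(\lambda a)$ its Taylor polynomial of degree $2k-2$. The remainder and its derivative are at most $C\lambda^{2k-1}$ on $[0,2k+1]$. The two dilations are thus within $Ct\lambda^{2k-1}$ in $D_1$.

Choose $t=c\epsilon/\lambda^{2k-1}$. Part (i) applies, and the largest displacement is at least $c\epsilon/\lambda^{2k-2}\ge c\,\mathsf m_{1,\Delta}(\epsilon)$. The observation above gives the required bound.

*Part (ii), sampling term.* Use no outliers. Translate a fixed uniform $k$-atomic measure with separation at least $\Delta$ by $v\sim N(0,I_d/n)$, and reveal the labels. With design matrix $X$, the posterior of $v$ is Gaussian with covariance $(nI_d+X^\top X)^{-1}$.

Since $d\le n$, this covariance dominates $I_d/(Cn)$ with probability at least $3/4$. In that case every ball of radius $c\sqrt{d/n}$ has posterior mass at most $(C'c)^d\le1/(2k)$. Thus, with probability at least $3/8$, no output atom is within $c\sqrt{d/n}$ of $\beta_1+v$. The same bound holds for some fixed $v$.

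Taking the larger of the two terms proves the coefficient bound. For $\Delta=1$, Lemma A.6 shows that either $D_1\ge c$ or $\mathcal E\le CD_1$. This proves the last assertion. ∎

### D.2 Proof of Theorem 5.2

Constants in this subsection depend on $k$ and $A$. Put $m=\lceil6A\rceil$ and $\gamma=\gamma_1$, and let $h_l$ be the orthonormal Hermite polynomials. For small $a>0$, set

$$\ell=\sqrt{\log(1/a)},\qquad Y=a^{-1/4}.$$

*Clean laws.* Let $z,Z$ be independent standard normal variables. In case (i), put $y=az+\sqrt{1-a^2}Z$. In case (ii), multiply $az$ by an independent fair sign. Let $\Psi$ be the density of $(z,y)$ with respect to $\gamma\otimes\gamma$. In case (i),

$$\Psi(z,y)=(1-a^2)^{-1/2}\exp\frac{2azy-a^2z^2-a^2y^2}{2(1-a^2)},$$

and in case (ii) it is the average of this expression over $\pm a$. By Mehler's formula, $\Psi=\sum_l\lambda_lh_l(z)h_l(y)$. Here $\lambda_l=a^l$ in case (i), and $\lambda_l=a^l\mathbb I\{l\text{ even}\}$ in case (ii).

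*Correction functions.* For $1\le l\le m$, there is a function $g_l$ supported on $[-\ell,\ell]$ such that

$$\int g_lh_j\,d\gamma=\mathbb I\{j=l\}\quad(0\le j\le m),\qquad\int|g_l|\,d\gamma\le C\ell^{-l},\qquad\|g_l\|_\infty\le Ca^{-1/2}. \tag{15}$$

To construct it, consider the functional $p\mapsto\int p(z/\ell)h_l(z)\,d\gamma(z)$ on polynomials of degree at most $m$. It annihilates monomials of degree below $l$, so its norm relative to $L^2[-1,1]$ is at most $C\ell^{-l}$. Let $\pi_l$ be its representing polynomial. By equivalence of norms, $|\pi_l|\le C\ell^{-l}$ on $[-1,1]$. Then

$$g_l(z)=\sqrt{2\pi}\,e^{z^2/2}\,\ell^{-1}\pi_l(z/\ell)\,\mathbb I\{|z|\le\ell\}$$

satisfies (15).

*Contaminated laws.* Let $\Pi$ act on functions of $y$. It leaves their values on $[-Y,Y]$ unchanged and replaces the other values by their conditional $\gamma$-average on $\{|y|>Y\}$. Define

$$\Psi'(z,y)=\Pi\Psi(z,y)-\sum_{l=1}^m\lambda_l\,g_l(z)\,\Pi h_l(y).$$

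Since $|\Pi h_l|\le CY^l$, the subtracted sum has modulus at most $Ca^{1/4}$. It vanishes for $|z|>\ell$.

As $a\to0$, $\Psi\to1$ uniformly on $\{|z|\le\ell,\ |y|\le2Y\}$, and $\gamma(|y|\le2Y\mid|y|>Y)\to1$. Hence $\Pi\Psi\ge1/2$ on $\{|z|\le\ell\}$ for small $a$, and $\Psi'\ge0$ everywhere. Integrating in $y$, and separately in $z$, gives

$$\int\Psi'\,d\gamma(y)=1,\qquad\int(\Psi'-1)h_l(z)\,d\gamma(z)=0\quad(0\le l\le m). \tag{16}$$

Thus $\Psi'$ is a probability density with the clean $z$-marginal. Also $\|\Psi'\|_{L^2}\le C$, and

$$\|\Psi'-\Psi\|_{L^1}\le2\gamma(|y|>Y)+C\sum_{l=1}^m\lambda_l\ell^{-l}\le\begin{cases}Ca/\ell&\text{in case (i)},\\Ca^2/\ell^2&\text{in case (ii)}.\end{cases}$$

Choose $a=c'\epsilon\sqrt{\log(1/\epsilon)}$ in case (i), and $a^2=c'\epsilon\log(1/\epsilon)$ in case (ii). For small $c'$ and $\epsilon$, the last bound is at most $\epsilon/2$.

*Queries do not detect the direction.* Let $P_\circ=N(0,I_d)\otimes\gamma$. For a unit vector $v$, put $u_v(x,y)=\Psi'(v^\top x,y)-1$. Let $P^v$ have density $1+u_v$ with respect to $P_\circ$.

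Expand $u_v$ in Hermite polynomials of $v^\top x$. By (16), only degrees above $m$ occur. The identity $\mathbb E[h_l(v^\top x)h_j(v'^\top x)]=\mathbb I\{j=l\}(v^\top v')^l$ then gives

$$|\langle u_v,u_{v'}\rangle|\le C|v^\top v'|^{m+1},$$

with inner products in $L^2(P_\circ)$. For independent uniform unit vectors $v,v'$ and $|f|\le1$, Cauchy–Schwarz gives

$$\mathbb E_v\langle u_v,f\rangle^2=\langle\mathbb E_v\,u_v\otimes u_v,\ f\otimes f\rangle\le\big(\mathbb E_{v,v'}\langle u_v,u_{v'}\rangle^2\big)^{1/2}\le Cd^{-(m+1)/2}.$$

Run the algorithm with exact answers from $P_\circ$. By Markov's inequality and a union bound, all these answers are valid for $P^v$ except with probability

$$Cd^{3A-(m+1)/2}\le Cd^{-1/2}\le1/4.$$

Hence, for some fixed $v$, valid oracles for $P_\circ$ and $P^v$ produce the same output with probability at least $3/4$.

*Conclusion in case (ii).* The law $P_\circ$ is the clean model with mixing measure $\delta_0$. The law $P^v$ is an $\epsilon$-response contamination of the model with mixing measure $(\delta_{av}+\delta_{-av})/2$ and noise variance $1-a^2$. Testing with $\cos(v^\top\beta)$ shows that these mixing measures are at $D_1$ distance at least $a^2/3$. In one of the two models, the error is therefore at least $a^2/6$ with probability at least $3/8$.

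*Conclusion in case (i).* Mix each of $P_\circ$ and $P^v$, with weight $1/k$, with the same $k-1$ equally weighted regressions. Give these regressions unit noise variance and coefficients sufficiently far from zero and from each other. A query to either mixture reduces to a query to its first component, so the preceding argument applies.

The first mixture is clean and has $\beta_1=0$. The second is within total variation distance $\epsilon/2+Ca^2\le\epsilon$ of the clean model with $\beta_1=av$ and common noise variance $1-a^2$, and it has the same covariate marginal. The two supports together contain $k+1$ points at mutual distances at least $a$. In one of the two models, the coefficient error is therefore at least $a/2$ with probability at least $3/8$. ∎
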